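# A SHORT PROOF OF THE INFLUENCE FUNCTION FORMULA FOR THE AFFINE EQUIVARIANT RANK COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ollila, Croux and Oja (2004) found the influence function of the affine equivariant rank covariance matrix (RCM) at $k$-variate spherical, and hence elliptical, distributions. Their proof represents the RCM by a kernel in $2k+1$ observations, evaluates a conditional mean simplex volume, and differentiates that volume in two directions. This paper gives a shorter, algebraic proof. The contaminated rank is an exact combination of the uncontaminated rank and one Oja sign. All components of this sign are obtained at once, by splitting a row of a determinant and discarding a term that is odd under a reflection. The proof covers every spherical distribution with finite first moments in dimension $k\ge 2$, with or without a density.

*Key words and phrases:* Elliptical distribution, influence function, Oja rank, Oja sign, random simplex.

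## 1. Introduction

The centered rank of a number is the average slope of its distances to the observations. Replacing distances by the simplex volumes of Oja (1983) gives the affine equivariant multivariate ranks of Brown and Hettmansperger (1987). Their covariance matrix, the RCM, was defined by Visuri, Koivunen and Oja (2000) and applied to multivariate inference by Visuri et al. (2003). Related constructions are the sign covariance matrix (Ollila, Oja and Croux (2003)) and the lift rank covariance matrix (Ollila, Oja and Koivunen (2003)). A survey is given by Fischer et al. (2020).

The influence function of the RCM at a spherical distribution is Theorem 1 of Ollila, Croux and Oja (2004), and their limiting variances and efficiencies are computed from it. Their proof, the only one we know of, first writes the RCM as the mean of a kernel in $2k+1$ observations. It then calculates the mean volume of a simplex with two fixed vertices. The two weight functions in the theorem are recovered from this volume by exchanging differentiation with expectation and applying the chain rule, once along the direction of the contamination and once across it.

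The contribution of this paper is a proof of the same theorem without the kernel and without these differentiations. We compute the required mean vector, an Oja sign, directly. One determinant identity shows that its component along a certain line is a $(k-1)$-variate mean volume, and that its remaining part is a multiple of a $(k-1)$-variate rank. The two weight functions are then read off from its coordinates.

The idea of projecting along the line through the two fixed vertices comes from Lemma 3 of Ollila, Croux and Oja (2004), and we also keep their use of sign changes to remove off-diagonal entries. We combine these with a device familiar from the symmetrization of random simplices (Busemann (1953), Groemer (1973)): a signed volume is linear in the heights of the vertices over a hyperplane. No result of these papers is assumed.

Section 2 introduces signs and ranks, and Section 3 the RCM. The theorem is stated in Section 4, and Section 5 compares the two arguments. The proofs are in the Appendix.

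## 2. Affine Equivariant Signs and Ranks

Throughout, $\operatorname{sign}(0)=0$, and a fraction with zero denominator is read as zero. For points $\boldsymbol x_1,\ldots,\boldsymbol x_k$ in $\mathbb R^k$, put

$$L(\boldsymbol z)=\det(\boldsymbol z-\boldsymbol x_1,\ldots,\boldsymbol z-\boldsymbol x_k)=\det(\boldsymbol z-\boldsymbol x_1,\ \boldsymbol x_1-\boldsymbol x_2,\ldots,\boldsymbol x_1-\boldsymbol x_k). \tag{1}$$

The simplex with vertices $\boldsymbol x_1,\ldots,\boldsymbol x_k,\boldsymbol z$ has volume $|L(\boldsymbol z)|/k!$. By the second expression, $L(\boldsymbol z)=\boldsymbol d^T(\boldsymbol z-\boldsymbol x_1)$ for a vector $\boldsymbol d$ not depending on $\boldsymbol z$. The vector

$$\boldsymbol s(\boldsymbol z)=\operatorname{sign}\{L(\boldsymbol z)\}\,\boldsymbol d$$

is the gradient of $|L|$ where $L\neq0$, and is zero elsewhere. It therefore does not depend on the order of the $\boldsymbol x_i$, and it is multiplied by $|\det A|(A^{-1})^T$ when all $k+1$ points undergo a nonsingular map $\boldsymbol z\mapsto A\boldsymbol z+\boldsymbol b$.

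Suppose that the $\boldsymbol x_i$ are independent with finite first moments, constants being allowed. Then $|L(\boldsymbol z)|\le\prod_i\|\boldsymbol z-\boldsymbol x_i\|$ is integrable, and so is $\boldsymbol d$, because $\boldsymbol d^T\boldsymbol h=L(\boldsymbol h)-L(\boldsymbol 0)$. For a sample $\boldsymbol x_1,\ldots,\boldsymbol x_k$ from a distribution $F$ with finite first moments, the *Oja criterion* and the *rank function* are

$$V(\boldsymbol z;F)=E|L(\boldsymbol z)|,\qquad \boldsymbol R(\boldsymbol z;F)=E[\boldsymbol s(\boldsymbol z)]. \tag{2}$$

The *sign function with center* $\boldsymbol x$, written $\boldsymbol S(\boldsymbol z;\boldsymbol x,F)$, is the mean of $\boldsymbol s(\boldsymbol z)$ when $\boldsymbol x_1=\boldsymbol x$ is fixed and $\boldsymbol x_2,\ldots,\boldsymbol x_k$ are drawn from $F$. Since $\|\boldsymbol s(\boldsymbol z)\|\le\|\boldsymbol d\|$, both $\boldsymbol R$ and $\boldsymbol S$ are bounded in $\boldsymbol z$.

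As $L$ is affine, (2) gives

$$E[\operatorname{sign}\{L(\boldsymbol z)\}\,L(\boldsymbol z+\boldsymbol h)]=V(\boldsymbol z;F)+\boldsymbol h^T\boldsymbol R(\boldsymbol z;F). \tag{3}$$

The left side is at most $V(\boldsymbol z+\boldsymbol h;F)$, so $\boldsymbol R=\nabla V$ wherever $V$ is differentiable. Thus (2) agrees with the definition of the rank as a gradient. It is also the form that Ollila, Croux and Oja (2004) apply to contaminated distributions.

A distribution $G$ is *spherical* if it is invariant under every orthogonal matrix $Q$. In that case

$$V(Q\boldsymbol z;G)=V(\boldsymbol z;G),\qquad \boldsymbol R(Q\boldsymbol z;G)=Q\boldsymbol R(\boldsymbol z;G),\qquad \boldsymbol S(Q\boldsymbol z;Q\boldsymbol x,G)=Q\boldsymbol S(\boldsymbol z;\boldsymbol x,G),$$

so we may compute in any orthonormal basis. Taking the $Q$ that fixes $\boldsymbol z$ and reverses all vectors orthogonal to it shows that $\boldsymbol R(\boldsymbol z;G)$ is a multiple of $\boldsymbol z$. Hence

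$$V(\boldsymbol z;G)=V_0(\|\boldsymbol z\|;G),\qquad \boldsymbol R(\boldsymbol z;G)=q(\|\boldsymbol z\|;G)\frac{\boldsymbol z}{\|\boldsymbol z\|} \tag{4}$$

for scalar functions $V_0$ and $q$. Here $q(0;G)=0$, and $q=V_0'$ at every positive radius where this derivative exists. Any $k-1$ coordinates of $\boldsymbol z\sim G$ have the same spherical distribution, denoted by $G_{k-1}$.

## 3. The Rank Covariance Matrix

For $F$ with finite first moments and $\boldsymbol z\sim F$, the RCM functional is

$$D(F)=E_F[\boldsymbol R(\boldsymbol z;F)\boldsymbol R(\boldsymbol z;F)^T].$$

If $F^*$ is the distribution of $A\boldsymbol z+\boldsymbol b$ with $A$ nonsingular, the transformation rule for $\boldsymbol s$ yields

$$D(F^*)=(\det A)^2(A^{-1})^TD(F)A^{-1}. \tag{5}$$

At a spherical $G$, (4) gives $D(G)=(c_G^2/k)I_k$ with $c_G^2=E_G[q^2(\|\boldsymbol z\|;G)]$.

## 4. The Influence Function in the Elliptical Case

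Let $\Delta_{\boldsymbol x}$ be the point mass at $\boldsymbol x$, and write $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Delta_{\boldsymbol x}$. The influence function $\operatorname{IF}(\boldsymbol x;D,F)$ is the right derivative of $D(F_\varepsilon)$ at $\varepsilon=0$ (Hampel et al. (1986)).

**Theorem 1** (Ollila, Croux and Oja (2004)). *Let $G$ be a spherical distribution on $\mathbb R^k$, $k\ge2$, with finite first moments. Let $\boldsymbol x=r\boldsymbol u$ with $r\ge0$ and $\|\boldsymbol u\|=1$. Then*

$$\operatorname{IF}(\boldsymbol x;D,G)=\{q^2(r;G)+\gamma(r;G)-\eta(r;G)\}\boldsymbol u\boldsymbol u^T+\eta(r;G)I_k-(2k+1)D(G), \tag{6}$$

*with the weight functions*

$$\gamma(r;G)=2kE_G\left[\frac{(z_1-r)z_1}{\|\boldsymbol z_r\|\,\|\boldsymbol z\|}\Big\{V_0(\rho_z;G_{k-1})-\rho_z\,q(\rho_z;G_{k-1})\Big\}q(\|\boldsymbol z\|;G)\right],$$

$$\eta(r;G)=2kE_G\left[\frac{z_2^2}{\|\boldsymbol z_r\|\,\|\boldsymbol z\|}\Big\{V_0(\rho_z;G_{k-1})+\frac{r^2-\rho_z^2}{\rho_z}\,q(\rho_z;G_{k-1})\Big\}q(\|\boldsymbol z\|;G)\right].$$

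*In these expectations $\boldsymbol z\sim G$, $\boldsymbol z_r=(z_1-r,z_2,\ldots,z_k)^T$ and $\rho_z=r\{1-(z_1-r)^2/\|\boldsymbol z_r\|^2\}^{1/2}$.*

The original statement uses $D(G)=(c_G^2/k)I_k$ to write the last two terms of (6) as $-\{2k+1-\eta(r;G)/(c_G^2/k)\}D(G)$. Our two assumptions are implicit there: first moments are needed to define the ranks, and $k\ge2$ to define $z_2$ and $G_{k-1}$.

Now let $F$ be the elliptical distribution of $\Sigma^{1/2}\boldsymbol z+\boldsymbol\mu$, with $\boldsymbol z\sim G$ and $\Sigma$ positive definite. Applying (5) to the contaminated distributions gives, as in the original paper,

$$\operatorname{IF}(\boldsymbol x;D,F)=\det(\Sigma)\,\Sigma^{-1/2}\operatorname{IF}(\Sigma^{-1/2}(\boldsymbol x-\boldsymbol\mu);D,G)\,\Sigma^{-1/2}.$$

## 5. Final Comments

Both proofs reduce the theorem to finding the vector $\boldsymbol S(\boldsymbol z;\boldsymbol x,G)$. Lemma 3 of Ollila, Croux and Oja (2004) gives its inner product with $\boldsymbol z-\boldsymbol x$, which is a mean volume, and the vector is then reconstructed by differentiating through $\rho_z$. Their volume calculation corresponds to the case $\boldsymbol h=\boldsymbol 0$ of identity (7) below. Keeping $\boldsymbol h$ in the first column adds only a term with mean zero, and it gives the whole vector. The only derivative left to take is that of a polynomial in $\varepsilon$, which is why neither a density for $G$ nor smoothness of $V_0$ is required.

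The argument also explains the form of the theorem. The two different expressions in braces in $\gamma$ and $\eta$ come from the coordinates of the single vector in Lemma 1. The number $\rho_z$ is the distance from the origin to the line through $\boldsymbol x$ and $\boldsymbol z$, and $r^2-\rho_z^2$ is the squared coordinate of $\boldsymbol x$ along that line.

## Appendix. Proofs and an Additional Lemma

The sign function at a spherical distribution has the following closed form, whatever its center.

**Lemma 1.** *Let $G$ be as in Theorem 1, let $\boldsymbol z\neq\boldsymbol x$, and put $\boldsymbol e=(\boldsymbol z-\boldsymbol x)/\|\boldsymbol z-\boldsymbol x\|$. Write $\boldsymbol x=a\boldsymbol e+\boldsymbol y$ with $\boldsymbol y\perp\boldsymbol e$, and let $\rho=\|\boldsymbol y\|$. Then*

$$\boldsymbol S(\boldsymbol z;\boldsymbol x,G)=V_0(\rho;G_{k-1})\,\boldsymbol e-q(\rho;G_{k-1})\,\frac{a\boldsymbol y}{\rho}.$$

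**Proof of Lemma 1.** Take $\boldsymbol e$ as the first basis vector and identify $\boldsymbol e^\perp$ with $\mathbb R^{k-1}$. Set $\boldsymbol x_1=\boldsymbol x$, and write the random vertices as $\boldsymbol x_j=t_j\boldsymbol e+\boldsymbol y_j$ with $\boldsymbol y_j\perp\boldsymbol e$. Then $\boldsymbol y_2,\ldots,\boldsymbol y_k$ is a sample from $G_{k-1}$, and the function (1) for this sample is $\ell(\boldsymbol w)=\det(\boldsymbol w-\boldsymbol y_2,\ldots,\boldsymbol w-\boldsymbol y_k)$. For every $\boldsymbol h\perp\boldsymbol e$,

$$\begin{aligned}\boldsymbol d^T(\boldsymbol e+\boldsymbol h)&=\det\begin{pmatrix}1&a-t_2&\cdots&a-t_k\\ \boldsymbol h&\boldsymbol y-\boldsymbol y_2&\cdots&\boldsymbol y-\boldsymbol y_k\end{pmatrix}\\ &=\ell(\boldsymbol y-a\boldsymbol h)-\det\begin{pmatrix}0&t_2&\cdots&t_k\\ \boldsymbol h&\boldsymbol y-\boldsymbol y_2&\cdots&\boldsymbol y-\boldsymbol y_k\end{pmatrix}.\end{aligned}\tag{7}$$

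Here we split the top row as $(1,a,\ldots,a)-(0,t_2,\ldots,t_k)$ and, in the first resulting determinant, subtracted $a$ times the first column from the others.

Taking $\boldsymbol h=\boldsymbol 0$ gives $\boldsymbol d^T\boldsymbol e=\ell(\boldsymbol y)$, so $\operatorname{sign}\{L(\boldsymbol z)\}=\operatorname{sign}\{\ell(\boldsymbol y)\}$. Multiply (7) by this sign and take expectations. The last determinant, which is a difference of integrable terms, contributes zero: replacing every $t_j$ by $-t_j$ negates it, while preserving $\ell$ and the joint distribution of the vertices. By (3) in dimension $k-1$,

$$(\boldsymbol e+\boldsymbol h)^T\boldsymbol S(\boldsymbol z;\boldsymbol x,G)=E[\operatorname{sign}\{\ell(\boldsymbol y)\}\,\ell(\boldsymbol y-a\boldsymbol h)]=V(\boldsymbol y;G_{k-1})-a\,\boldsymbol h^T\boldsymbol R(\boldsymbol y;G_{k-1}).$$

Since $\boldsymbol h\perp\boldsymbol e$ is arbitrary, $\boldsymbol S(\boldsymbol z;\boldsymbol x,G)=V(\boldsymbol y;G_{k-1})\boldsymbol e-a\boldsymbol R(\boldsymbol y;G_{k-1})$. Now apply (4). ∎

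**Proof of Theorem 1.** Abbreviate $\boldsymbol R(\boldsymbol z)=\boldsymbol R(\boldsymbol z;G)$ and $\boldsymbol S(\boldsymbol z)=\boldsymbol S(\boldsymbol z;\boldsymbol x,G)$. A sample from $G_\varepsilon$ is a sample from $G$ in which each point is independently replaced by $\boldsymbol x$ with probability $\varepsilon$. Two or more replacements make $L$ vanish identically, so

$$\boldsymbol R(\boldsymbol z;G_\varepsilon)=(1-\varepsilon)^k\boldsymbol R(\boldsymbol z)+k\varepsilon(1-\varepsilon)^{k-1}\boldsymbol S(\boldsymbol z).$$

As $\boldsymbol R$ and $\boldsymbol S$ are bounded,

$$D(G_\varepsilon)=(1-\varepsilon)E_G[\boldsymbol R(\boldsymbol z;G_\varepsilon)\boldsymbol R(\boldsymbol z;G_\varepsilon)^T]+\varepsilon\,\boldsymbol R(\boldsymbol x;G_\varepsilon)\boldsymbol R(\boldsymbol x;G_\varepsilon)^T$$

is a polynomial in $\varepsilon$. Its linear coefficient is

$$\operatorname{IF}(\boldsymbol x;D,G)=q^2(r;G)\boldsymbol u\boldsymbol u^T+k(M+M^T)-(2k+1)D(G),\qquad M=E_G[\boldsymbol S(\boldsymbol z)\boldsymbol R(\boldsymbol z)^T]. \tag{8}$$

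To find $M$, take $\boldsymbol u$ as the first basis vector. In Lemma 1 we then have $\boldsymbol e=\boldsymbol z_r/\|\boldsymbol z_r\|$, $a=re_1$ and $\rho^2=r^2-a^2=\rho_z^2$. Moreover

$$a\boldsymbol y=a\boldsymbol x-a^2\boldsymbol e=(\rho^2e_1,\,-a^2e_2,\ldots,-a^2e_k)^T.$$

The components of $\boldsymbol S(\boldsymbol z)$ are therefore

$$S_1=e_1\{V_0(\rho;G_{k-1})-\rho\,q(\rho;G_{k-1})\},\qquad S_j=e_j\Big\{V_0(\rho;G_{k-1})+\frac{r^2-\rho^2}{\rho}\,q(\rho;G_{k-1})\Big\},\quad j\ge2.$$

These formulas also hold at $\boldsymbol z=\boldsymbol x$, where both sides are zero. By (4), the components of $\boldsymbol R(\boldsymbol z)$ are $R_i=q(\|\boldsymbol z\|;G)z_i/\|\boldsymbol z\|$.

For $j\ge2$, changing the sign of $z_j$ negates $S_j$ and $R_j$ and leaves all other components unchanged. Hence $M$ is diagonal. Its diagonal entries are $E_G[S_1R_1]=\gamma(r;G)/(2k)$ and, since $z_2,\ldots,z_k$ are exchangeable, $E_G[S_jR_j]=\eta(r;G)/(2k)$ for $j\ge2$. Thus

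$$k(M+M^T)=\gamma(r;G)\boldsymbol u\boldsymbol u^T+\eta(r;G)(I_k-\boldsymbol u\boldsymbol u^T),$$

and (8) becomes (6). ∎
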